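# The Transfer Rank of Universal Adversarial Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal adversarial direction (UAD) confines all perturbations to one line, and a rank-$k$ attack confines them to one $k$-dimensional subspace. Such an attack can lose nearly all its power if the subspace must be fixed before the classifier is chosen. We ask how many additional dimensions repair this loss without increasing the perturbation budget. We answer the question for the exact game, with unrestricted classifiers, arbitrary labels, and any feature distribution on $\mathbb R^d$ that contains standard Gaussian noise. At a fixed budget and accuracy, the worst-case dimension required is $\Theta(1)$ for $k=1$, $\Theta(\log d)$ for $k=2$, and $\Theta(d^{1-2/k})$ for $k\ge3$. Thus directions are the only rank-constrained attacks that can always be made transferable at a dimension-free cost. For directions we also find the exact asymptotic trade-off. With $K$ classes and budget $\epsilon$, the best fixed $r$-dimensional subspace falls short of classifier-specific UADs by $\min\{1-1/K,\,2\Phi(\epsilon-\sqrt{2\ln r})\}+o(1)$ in the worst case, as $r\to\infty$.

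## 1 Introduction

A single perturbation vector can make a neural network misclassify a large share of its inputs [1]. Choi and Farnia [2] studied whether such perturbations transfer between classifiers, using a max-min game in the spirit of [3]. They observed that a classifier can subtract a perturbation that it knows in advance. They therefore introduced *universal adversarial directions*, where only a line is fixed and each input is moved along it by its own amount. They also suggested replacing the line by a subspace of low rank.

Their equilibrium theorem concerns a quadratic approximation of the UAD game. Under a convexity and compactness assumption, it gives a mixed equilibrium supported in an $r$-dimensional subspace, where $r$ bounds the multiplicity of the top singular value of a gradient matrix. The theorem places no limit on this multiplicity and does not cover the exact game. This leaves the following question:

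*If every classifier is vulnerable to a direction of its own, how large must one subspace be for all classifiers to be equally vulnerable to it?*

We call this dimension the *transfer rank*, and we define it for attacks of any rank $k$. One might expect it always to grow with $d$, since different classifiers can be weak in orthogonal directions. We show that, once the features contain Gaussian noise, it grows for every $k\ge2$ and stays bounded for $k=1$. The distinction comes from potential theory. On an interval, a function of small Dirichlet energy has small oscillation. In two or more dimensions, it can have tall narrow spikes.

Our contributions are:

- The order of the transfer rank for every fixed $k$ and budget: $1$, $\log d$, or $d^{1-2/k}$.
- Its exact exponent when the budget grows as $\sqrt{2\beta\ln d}$ with $0<\beta<1$.
- An asymptotically exact formula for the loss incurred by replacing UADs with one subspace.
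- An explicit random subspace that attains the upper bounds, built from a mixed strategy of the adversary.

### 1.1 Related Work

The closest result is Theorem 2 of [2], described above. Equilibria of adversarial example games without a rank constraint are studied in [3, 4]. Dohmatob, Guo and Goibert [5] bound the fooling rate of a subspace against a given classifier in terms of margins and gradient alignment, and Godfrey et al. [6] study how attack success varies with the subspace dimension. In those two works the classifier does not respond to the subspace. Fawzi, Fawzi and Fawzi [7] prove that input-specific perturbations transfer between accurate classifiers under a Gaussian generative model. We know of no earlier nontrivial bound on the transfer rank.

The standard way to shrink the support of a mixed strategy is to sample from it [8, 9]. The number of samples then depends on the complexity of the opponent's strategy set, which is unbounded here. We show that the span of such samples can fail even for $k=1$.

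Several of our tools have precedents. Lemma 2 follows Klartag and Regev [10] in combining the spectrum of a Radon transform with hypercontractivity. Lemma 1 is a form of Jog's reverse isoperimetric inequality for parallel sets [11]. Faifman, Klartag and Milman [12] control oscillation on random low-dimensional sections through gradient moments. The logarithm for $k=2$ arises as in the Brezis–Gallouet inequality [13].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $P_U$ for orthogonal projection onto $U$, $\gamma_k$ for the standard Gaussian measure on $\mathbb R^k$, and $\Phi$ for the standard normal distribution function. The number of classes $K\ge2$ is fixed, and labels lie in $\mathbb Z_K$.

A *task* is a random pair $(X,Y)\in\mathbb R^d\times\mathbb Z_K$ with $X=S+Z$, where $Z\sim\gamma_d$ is independent of $S$. The law of $S$ and the conditional law of $Y$ given $X$ are arbitrary. Examples include Gaussian features with any labeling, and any training set under Gaussian augmentation. For noise of standard deviation $\sigma$, replace $\epsilon$ by $\epsilon/\sigma$ below.

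Let $\mathcal F$ consist of all continuous $f:\mathbb R^d\to[0,1]^K$ with $\sum_y f_y\le1$, where $f_y(x)$ is the probability of predicting $y$. The risk under attacks in a subspace $U$ is
$$R_\epsilon(f,U)=\mathbb E\max_{u\in U,\ |u|\le\epsilon}\bigl(1-f_Y(X+u)\bigr).$$
As in [2], the perturbation within $U$ may depend on the sample and the classifier. The two orders of play give
$$\overline V_k(\epsilon)=\inf_{f\in\mathcal F}\ \sup_{\dim U=k}R_\epsilon(f,U),\qquad 
\underline V_r(\epsilon)=\sup_{\dim W\le r}\ \inf_{f\in\mathcal F}R_\epsilon(f,W).$$
In the first, the subspace is tailored to the classifier. In the second, it must work against every classifier. The value $\underline V_1$ is the population version of the UAD game of [2]. By universal approximation, both values are unchanged if $\mathcal F$ is replaced by softmax ReLU networks of unrestricted width.

The risk is convex and sup-norm continuous in $f$, and it is continuous in $U$ on the compact Grassmannian. Sion's minimax theorem [14] therefore gives
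$$\overline V_k(\epsilon)=\sup_\pi\ \inf_{f\in\mathcal F}\ \mathbb E_{U\sim\pi}R_\epsilon(f,U),\tag{1}$$
where $\pi$ ranges over distributions on $k$-dimensional subspaces.

We use three standard facts about Gaussian space [15].

- *Poincaré inequality:* $\operatorname{Var}\psi\le\mathbb E|\nabla\psi|^2$.
- *Hypercontractivity:* $\|\psi\|_p\le(p-1)^{j/2}\|\psi\|_2$ for $p\ge2$ and polynomials $\psi$ of degree at most $j$.
- *Hermite correlations:* if $\psi$ lies in the $j$th Hermite space and $\xi,\xi'$ are $t$-correlated standard Gaussian vectors, then $\mathbb E\,\psi(\xi)\psi(\xi')=t^j\|\psi\|_2^2$.

## 3 The Transfer Rank of Rank-Constrained Attacks

**Definition 1.** For $d\ge k$, the *transfer gap* and the *transfer rank* are
$$\Gamma_k(d,r,\epsilon)=\sup_{\text{tasks on }\mathbb R^d}\bigl(\overline V_k(\epsilon)-\underline V_r(\epsilon)\bigr),\qquad 
r_k(d,\epsilon,\alpha)=\min\{r\ge1:\Gamma_k(d,r,\epsilon)\le\alpha\}.$$

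Constant labels show that $\Gamma_k\ge0$, and uniform guessing shows that $\Gamma_k\le1-1/K$. The gap is nonincreasing in $r$ and vanishes at $r=d$. It is nondecreasing in $\epsilon$, because $(cX,Y)$ is again a task for $c\ge1$. For $n\ge2$, put
$$\omega_1(n)=1,\qquad \omega_2(n)=\ln n,\qquad \omega_k(n)=n^{1-2/k}\quad(k\ge3).$$

**Theorem 1.** *Fix $k\ge1$ and $0<\alpha<1-1/K$. As $d\to\infty$:*

- *For every fixed $\epsilon>0$, we have $r_k(d,\epsilon,\alpha)=\Theta(\omega_k(d))$, with constants depending only on $k,K,\epsilon,\alpha$.*
- *For $\epsilon=\sqrt{2\beta\ln d}$ with fixed $0<\beta<1$, we have $r_k(d,\epsilon,\alpha)=d^{\,\beta+(1-\beta)\max\{0,\,1-2/k\}+o(1)}$.*

*Proof.* See Appendix A.3.

By (1), the case $k=1$ says that every mixed UAD strategy is matched, up to $\alpha$, by a pure strategy of bounded rank. This fails already for planes. There are tasks on which a random plane drives every classifier almost to chance, while each subspace of dimension $o(\log d)$ is harmless to some classifier. The next two sections give the bounds behind the theorem.

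## 4 Constructing a Transferable Subspace

Given a mixed strategy $\pi$, define
$$\Sigma=\mathbb E_{U\sim\pi}P_U+\tfrac1d I_d,\qquad A=\Sigma^{1/2},\qquad m=\lfloor r/(k+1)\rfloor .$$
Independently draw $U_1,\dots,U_m\sim\pi$ and a $d\times m$ matrix $\Xi$ of standard Gaussians. Set
$$W=U_1+\dots+U_m+\operatorname{range}(A\Xi),\tag{2}$$
so that $\dim W\le r$.

**Proposition 1.** *Let $a>\epsilon\ge1$, $0<\eta\le1/2$, $r\ge k+1$ and $\Lambda=e^{a^2/2}$. For every task and every $\pi$, the subspace (2) satisfies*
$$\inf_f\mathbb E_{U\sim\pi}R_\epsilon(f,U)-\mathbb E_W\inf_fR_\epsilon(f,W)\ \le\ \gamma_k\{|z|>a-\epsilon\}+C\eta+C_\eta\sqrt{\frac{\Lambda\,\omega_k(2+d/\Lambda)}{r}}.$$
*Here $C$ depends only on $k,K$, and $C_\eta$ only on $k,K,\eta$. In particular, the right side bounds $\Gamma_k(d,r,\epsilon)$.*

*Proof.* See Appendix A.1.

The proof averages near-optimal defenses against the subspaces $W$ into one defense against $\pi$. The samples $U_i$ make this average close in mean square to a classifier that is robust along a typical $U$. That is not enough, because the adversary can aim at a very small set. The Gaussian directions supply a gradient bound that controls such sets. They cannot be omitted from (2): Appendix A.3 gives a near-optimal mixed UAD strategy for which the span of any $o(d)$ samples is harmless.

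## 5 Tasks Without a Transferable Subspace

For the lower bounds, we split the input into blocks of $k$ coordinates. The label is determined by a sum of block scores modulo $K$. Changing one score changes the label, but the classifier cannot tell which block was changed.

**Proposition 2.** *Let $\phi:\mathbb R^k\to\mathbb R$ be even and Lipschitz, and put $\mathcal E=\int|\nabla\phi|^2d\gamma_k$. Let $0<p\le1-1/K$. Suppose that a random pair $(\zeta,\zeta')$ satisfies the following:*

- *$\zeta\sim\gamma_k$, $|\zeta'-\zeta|\le\epsilon$, and $\zeta'$ has density at most $Q$ with respect to $\gamma_k$.*
- *$J=\phi(\zeta')-\phi(\zeta)$ equals $0$ with probability $1-p$, and equals each of $1,\dots,K-1$ with probability $p/(K-1)$.*

*Then for all $d\ge k$ and $r\ge1$, there is a deterministic labeling of $X\sim\gamma_d$ with*
$$\overline V_k(\epsilon)\ge p-\sqrt{Q/\lfloor d/k\rfloor},\qquad \underline V_r(\epsilon')\le3(r\mathcal E)^{1/3}\quad\text{for every }\epsilon'>0.$$

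*Proof.* See Appendix A.2.

At a fixed budget, we take $\phi$ to have spikes of volume about $1/d$. These occur naturally in some blocks, which hides a planted one. The least energy of such a spike is its capacity, of order $1/\omega_k(d)$. Since $\epsilon'$ is arbitrary, our lower bounds hold even if the transferable attack has an unlimited budget.

## 6 The Exact Transfer Gap for Directions

For $k=1$, the two propositions agree in the limit, including the constants.

**Theorem 2.** *As $r\to\infty$, uniformly over $\epsilon>0$,*
$$\sup_d\ \Gamma_1(d,r,\epsilon)=\min\Bigl\{1-\frac1K,\ 2\Phi\bigl(\epsilon-\sqrt{2\ln r}\bigr)\Bigr\}+o(1).$$

*Proof.* See Appendix A.4.

Suppose that $\alpha=2\Phi(-t)<1-1/K$. As $\epsilon\to\infty$, the dimension-free rank needed for accuracy $\alpha$ is then $\exp\bigl((\epsilon+t+o(1))^2/2\bigr)$. The theorem also shows that some noise assumption is necessary: if $\epsilon/\sigma$ is unrestricted, no fixed rank gives a nontrivial guarantee.

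## 7 Conclusion

We have determined how much rank compensates a universal adversary for moving first. The cost is independent of the dimension for directions, logarithmic for planes, and polynomial for all higher fixed ranks. These are worst-case statements about population risk with unrestricted classifiers. They leave open the transfer rank for networks of bounded size, and the cost of computing the mixed strategy used in (2).

## Appendix A: Proofs

### A.1 Proof of Proposition 1

We first show that a small reduction of the budget has little effect on a rank-$k$ attack.

**Lemma 1.** *If $\dim U=k$, $\epsilon\ge1$ and $0<\eta\le1/2$, then $R_\epsilon(f,U)\le R_{\epsilon-\eta}(f,U)+4kK\eta$ for all $f\in\mathcal F$.*

*Proof.* Let $\varrho$ be the distance to a nonempty closed subset of $\mathbb R^k$. The function $\varrho(z)^2-|z|^2$ is an infimum of affine functions, so $\Delta(\varrho^2/2)\le k$ in the sense of distributions. Also, $|\nabla\varrho|=1$ almost everywhere on $\{\varrho>0\}$.

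Let $\psi$ equal $1$ on $[0,\epsilon-\eta]$, vanish on $[\epsilon,\infty)$, and be linear in between. Testing against $\psi(\varrho)$ times the Gaussian density gives
$$\frac1\eta\int_{\epsilon-\eta<\varrho\le\epsilon}\varrho\,d\gamma_k+\int\psi(\varrho)\,\varrho\,\langle z,\nabla\varrho\rangle\,d\gamma_k\le k.$$
Hence
$$\gamma_k\{\epsilon-\eta<\varrho\le\epsilon\}\le\eta\,\frac{k+\epsilon\sqrt k}{\epsilon-\eta}\le4k\eta.$$
Condition on $X-P_UZ$, which is independent of $P_UZ$. Apply this bound to each nonempty set $\{1-f_y\ge t\}$ in the resulting coset of $U$. Integrating over $t\in[0,1]$ and summing over $y$ proves the lemma. ∎

**Step 1: Lipschitz defenses.** Fix a sequence that is dense in $\mathcal F$ for uniform convergence on compact sets. For each subspace $W$, let $f_W$ be its first member with $R_\epsilon(f_W,W)<\inf_fR_\epsilon(f,W)+\eta$. This choice is Borel in $W$. Put $L=1/\eta$ and
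$$g_{W,y}(x)=\max_{w\in W}\Bigl\{\min_{w'\in W,\ |w'|\le\eta}f_{W,y}(x+w+w')-L|w|\Bigr\}.$$
Taking $w=0$ shows that $g_{W,y}(x)$ is at least the minimum of $f_{W,y}$ on the $\eta$-ball about $x$ in $x+W$. Terms with $|w|>\eta$ are negative and can be ignored. For the others, taking $w'=-w$ shows that $g_{W,y}\le f_{W,y}$. Thus $g_W\in\mathcal F$, it is jointly Borel in $(W,x)$, its coordinates are $L$-Lipschitz on every coset of $W$, and
$$R_{\epsilon-\eta}(g_W,W)\le\inf_fR_\epsilon(f,W)+\eta.\tag{3}$$

Now let $W$ be the random subspace (2). Note that $\operatorname{tr}\Sigma=k+1$ and $\|\Sigma\|\le2$. Put $s=\eta^2$. By integrating out the remaining independent variables, define
$$\bar g=\mathbb E\,g_W,\qquad g^U=\mathbb E[g_W\mid U_1=U],\qquad g^\xi=\mathbb E[g_W\mid\Xi e_1=\xi].$$
Our defense against $\pi$ is
$$F(x)=\mathbb E_{\xi\sim\gamma_d}\,\bar g(x+sA\xi).$$
It belongs to $\mathcal F$, and it is smooth because $A$ is invertible. The coordinates of $g^U$ are $L$-Lipschitz along $U$, and those of $g^\xi$ are $L$-Lipschitz along $A\xi$. Since $U_1\subset W$, convexity of the risk and (3) give
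$$\mathbb E_UR_{\epsilon-\eta}(g^U,U)\le\mathbb E_W\inf_fR_\epsilon(f,W)+\eta.\tag{4}$$
It remains to compare $F$ with $g^U$ uniformly on the attack ball. In Steps 2–4 we fix one output coordinate and omit its index.

**Step 2: Conditioning has little effect.** Let $\theta$ be uniform on the unit sphere of $\mathbb R^m$ and independent of everything else. Right multiplication by an orthogonal matrix preserves both the law and the range of $\Xi$. Therefore
$$(W,\Xi\theta)\ \text{has the same law as}\ (W,\Xi e_1).\tag{5}$$

**Lemma 2.** *For every $x$ and every even $p\ge2$,*
$$\mathbb E_U\bigl(g^U(x)-\bar g(x)\bigr)^2\le\frac1m,\qquad \mathbb E_\xi\bigl|g^\xi(x)-\bar g(x)\bigr|^p\le C_p\,m^{-p/2}.$$

*Proof.* The variables $g^{U_i}(x)-\bar g(x)$ are the projections of $g_W(x)$ onto the mutually orthogonal spaces of centered functions of $U_i$. Bessel's inequality gives the first bound.

Let $\psi(\xi)=g^\xi(x)-\bar g(x)$. This function is centered, even, and bounded by $1$ in absolute value. Its Hermite expansion is therefore $\sum_{j\ge2}\psi_j$. Put $T=\sum_{j\ge p}\psi_j$, and let $\theta'$ be an independent copy of $\theta$. By (5) and Cauchy–Schwarz,
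$$\|T\|_2^2=\mathbb E\bigl[g_W(x)\,\mathbb E_\theta T(\Xi\theta)\bigr]\le\Bigl(\sum_{j\ge p}\mathbb E\langle\theta,\theta'\rangle^j\,\|\psi_j\|_2^2\Bigr)^{1/2}\le(\mathbb E\theta_1^p)^{1/2}\|T\|_2.$$
Hence $\|T\|_2^2\le\mathbb E\theta_1^p\le(p/m)^{p/2}$. The case $p=2$ gives $\|\psi\|_2^2\le\mathbb E\theta_1^2=1/m$. Hypercontractivity then yields $\|\psi-T\|_p\le(p-1)^{p/2}m^{-1/2}$.

At each point, either $|\psi-T|$ or $|T|$ is at least $|\psi|/2$. Since $|\psi|\le1$, it follows that $|\psi|^p\le2^p|\psi-T|^p+4T^2$. Taking expectations proves the second bound. ∎

Define
$$D(x)=\Bigl(\mathbb E_\xi\bigl[(g^\xi-\bar g)(x+sA\xi)\bigr]^2\Bigr)^{1/2}.$$
For fixed $v$ and $H\ge0$, shifting $Z$ gives
$$\mathbb EH(X+v)=\mathbb E\bigl[H(X)e^{\langle v,Z\rangle-|v|^2/2}\bigr]\le e^{|v|^2/2}\bigl(\mathbb EH(X)^2\bigr)^{1/2}.$$
Since $s\le1/4$ and $\|\Sigma\|\le2$, we have $\mathbb Ee^{s^2|A\xi|^2}=\det(I-2s^2\Sigma)^{-1/2}\le e^{(k+1)/8}$. Jensen's inequality, Cauchy–Schwarz and Lemma 2 now give, for $p\in\{2,2k\}$,
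$$\mathbb ED(X)^p\le\bigl(\mathbb Ee^{s^2|A\xi|^2}\bigr)^{1/2}\bigl(\mathbb E|g^\xi(X)-\bar g(X)|^{2p}\bigr)^{1/2}\le Cm^{-p/2}.\tag{6}$$
Using $\mathbb E_\xi g^\xi(x)=\bar g(x)$ and the Lipschitz property of $g^\xi$, we also obtain
$$|F(x)-\bar g(x)|\le D(x)+sL\,\mathbb E|A\xi|\le D(x)+\eta\sqrt{k+1}.\tag{7}$$

**Step 3: The gradient of $F$.** Put $M(x)=L\sqrt{(k+3)/m}+D(x)/s$.

**Lemma 3.** *There is a continuous decomposition $\nabla F=w+h$ with $|w(x)|\le L$ and $|Ah(x)|\le M(x)$ for every $x$.*

*Proof.* Differentiating the Gaussian kernel gives $sA\nabla F(x)=\mathbb E[\xi\,\bar g(x+sA\xi)]$. Fix a unit vector $b$ and put $q=\Xi^\top b$. Replacing $\bar g$ by $g^\xi$, and using Cauchy–Schwarz and (5), gives
$$s\langle b,A\nabla F(x)\rangle\le D(x)+\mathbb E\bigl[\langle q,\theta\rangle\,g_W(x+sA\Xi\theta)\bigr].$$
The reflection $\theta^*=\theta-2\langle q,\theta\rangle q/|q|^2$ preserves the conditional law of $\theta$ and reverses the sign of $\langle q,\theta\rangle$. Since $A\Xi(\theta-\theta^*)\in W$, the last expectation equals
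$$\tfrac12\,\mathbb E\Bigl[\langle q,\theta\rangle\bigl(g_W(x+sA\Xi\theta)-g_W(x+sA\Xi\theta^*)\bigr)\Bigr]\le sL\,\mathbb E\frac{\langle q,\theta\rangle^2|A\Xi q|}{|q|^2}=sL\,\mathbb E\Bigl|A\,\frac{\Xi\Xi^\top b}{m}\Bigr|.$$
The vector $\Xi\Xi^\top b/m$ has mean $b$ and covariance $(I+bb^\top)/m$. The final expectation is therefore at most $|Ab|+\sqrt{(k+3)/m}$, and so
$$\langle b,A\nabla F(x)\rangle\le L|Ab|+M(x)\qquad\text{for all }|b|=1.$$
The right side is the support function of the compact convex set $\{Aw+v:|w|\le L,\ |v|\le M(x)\}$. This set must therefore contain $A\nabla F(x)$. Take $w(x)$ to be the projection of $\nabla F(x)$ onto $\{|w|\le L\}$ in the Hilbert norm $|A\cdot|$. ∎

The definition of $\Sigma$ gives $|Ah|^2=\mathbb E_U|P_Uh|^2+|h|^2/d$. Hence $|h|\le\sqrt d\,M$ and $\mathbb E_U|P_Uh|^p\le d^{p/2-1}M^p$ pointwise. For $U\sim\pi$ independent of $X$, (6) yields
$$\mathbb E|P_Uh(X)|^p\le C_\eta\,d^{p/2-1}m^{-p/2},\qquad p\in\{2,2k\}.\tag{8}$$

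**Step 4: From moments to a uniform bound.** Let $\mathcal B$ be the $k$-dimensional ball of radius $a$ in $X+U$ centered at $X-P_UZ$. The density of $P_UZ$ is at least $(2\pi)^{-k/2}/\Lambda$ on the ball of radius $a$. Thus, for fixed $U$ and any Borel $G\ge0$,
$$\mathbb E\int_{\mathcal B}G\le(2\pi)^{k/2}\Lambda\,\mathbb EG(X).\tag{9}$$

Let $H$ be the restriction of $F-g^U$ to $X+U$. It is locally Lipschitz. By (7) and Lemma 3, almost everywhere on this coset,
$$|H|\le C\eta+D+|g^U-\bar g|,\qquad|\nabla H|\le2L+|P_Uh|.$$
Integrating along rays from any point $z$ of the coset, and averaging over its $k$-dimensional ball $B(z,s)$, gives
$$|H(z)|\le Cs^{-k}\int_{B(z,s)}|H|+C\int_{B(z,s)}\frac{|\nabla H(v)|}{|v-z|^{k-1}}\,dv.\tag{10}$$

Work on the event $\Omega=\{|P_UZ|\le a-\epsilon\}$. There $B(z,s)\subset\mathcal B$ whenever $|z-X|\le\epsilon-\eta$. The term $2L$ contributes at most $CLs=C\eta$ to (10). For the term $|P_Uh|$, put $n=2+d/\Lambda$ and split the integral at radius $n^{-1/k}$. Polar coordinates give
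$$\bigl\||v|^{1-k}\bigr\|_{L^2(n^{-1/k}<|v|<1)}\le C\sqrt{\omega_k(n)},\qquad\bigl\||v|^{1-k}\bigr\|_{L^{2k/(2k-1)}(|v|<n^{-1/k})}\le Cn^{-1/(2k)}.$$
By Hölder's inequality, on $\Omega$ we have
$$\begin{aligned}\max_{u\in U,\ |u|\le\epsilon-\eta}|H(X+u)|\le{}&C\eta+C_\eta\bigl\|D+|g^U-\bar g|\bigr\|_{L^2(\mathcal B)}\\&+C\sqrt{\omega_k(n)}\,\|P_Uh\|_{L^2(\mathcal B)}+Cn^{-1/(2k)}\|P_Uh\|_{L^{2k}(\mathcal B)}.\end{aligned}$$
Take expectations over the task and $U$. By Jensen's inequality, (9), Lemma 2, (6) and (8), the last three terms contribute at most $C_\eta$ times
$$\sqrt{\Lambda/m},\qquad\sqrt{\Lambda\,\omega_k(n)/m},\qquad(\Lambda d^{k-1}/n)^{1/(2k)}m^{-1/2},$$
respectively. Since $d\le\Lambda n$, the third quantity is at most $\sqrt{\Lambda n^{1-2/k}/m}$. Both $1$ and $n^{1-2/k}$ are at most $C\omega_k(n)$. Therefore
$$\mathbb E\Bigl[\mathbf 1_\Omega\max_{u\in U,\ |u|\le\epsilon-\eta}|F-g^U|(X+u)\Bigr]\le C\eta+C_\eta\sqrt{\Lambda\,\omega_k(n)/m}.\tag{11}$$

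**Step 5: Comparing risks.** Sum (11) over the $K$ coordinates, and bound the loss by $1$ outside $\Omega$. This gives
$$\mathbb E_UR_{\epsilon-\eta}(F,U)\le\mathbb E_UR_{\epsilon-\eta}(g^U,U)+\gamma_k\{|z|>a-\epsilon\}+C\eta+C_\eta\sqrt{\Lambda\,\omega_k(n)/m}.$$
Lemma 1, (4) and $m\ge r/(2k+2)$ give the stated inequality. The bound on $\Gamma_k$ follows from (1). ∎

### A.2 Proof of Proposition 2

Let $N=\lfloor d/k\rfloor$, and split the first $Nk$ coordinates of $x$ into blocks $x_1,\dots,x_N\in\mathbb R^k$. Put $\Psi(x)=\sum_i\phi(x_i)$ and $t=(r\mathcal E)^{1/3}$. Averaging over $\tau\in[0,1]$ shows that some $\tau$ satisfies
$$\mathbb P\bigl(\operatorname{dist}(\Psi(X)+\tau,\mathbb Z)\le t\bigr)\le2t.$$
Label the point $x$ by $\ell(x)=\lfloor\Psi(x)+\tau\rfloor\bmod K$.

*A fixed subspace.* Let $\dim W\le r$ and $\Psi_W=\mathbb E[\Psi(X)\mid P_{W^\perp}X]$. Since $\phi$ is even, $\mathbb E\nabla\phi=0$. The matrix $\mathbb E\nabla\Psi\nabla\Psi^\top$ is therefore block diagonal, with operator norm at most $\mathcal E$. The Poincaré inequality along $W$ gives
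$$\mathbb E(\Psi-\Psi_W)^2\le\mathbb E|P_W\nabla\Psi|^2\le r\mathcal E.$$
The classifier $\lfloor\Psi_W+\tau\rfloor\bmod K$ is unaffected by perturbations in $W$. Its error is at most $2t+r\mathcal E/t^2=3t$. Approximating it in $L^1(\gamma_d)$ by continuous classifiers depending only on $P_{W^\perp}x$ proves the bound on $\underline V_r$.

*A random block.* Choose $i$ uniformly from $\{1,\dots,N\}$. Form $X'$ by replacing $X_i$ with a draw of $\zeta'$ conditional on $\zeta=X_i$. Then $Y=\ell(X')-J$. Let $q_j$ be the density of $\mathbb P(\zeta'\in\cdot\,,J=j)$ with respect to $\gamma_k$, and put $\hat q_j(x)=\frac1N\sum_iq_j(x_i)$. For every $f\in\mathcal F$,
$$\begin{aligned}\mathbb Ef_Y(X')&=\mathbb E\sum_jf_{\ell(X)-j}(X)\,\hat q_j(X)\le\mathbb E\max_j\hat q_j(X)\\&\le\max_j\mathbb P(J=j)+\Bigl(\frac1N\sum_j\int q_j^2\,d\gamma_k\Bigr)^{1/2}\le1-p+\sqrt{Q/N}.\end{aligned}$$
The last step uses $p/(K-1)\le1-p$, $\sum_jq_j\le Q$ and $\sum_j\int q_j\,d\gamma_k=1$. The average of $R_\epsilon(f,U)$ over the $N$ block subspaces is at least $1-\mathbb Ef_Y(X')$. This proves the bound on $\overline V_k$. ∎

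### A.3 Proof of Theorem 1

**Upper bounds.** By monotonicity we may assume that $\epsilon\ge1$. In Proposition 1, take $C\eta\le\alpha/3$ and $a=\epsilon+t$, where $\gamma_k\{|z|>t\}\le\alpha/3$. This gives
$$r_k(d,\epsilon,\alpha)\le C_{k,K,\alpha}\,\Lambda\,\omega_k(2+d/\Lambda),\qquad\Lambda=e^{(\epsilon+t)^2/2}.$$
In the first regime $\Lambda$ is constant, and in the second $\Lambda=d^{\beta+o(1)}$. Both upper bounds follow.

**Spikes.** Fix a nondecreasing Lipschitz function $\chi$ that equals $0$ on $(-\infty,0]$ and $K-1$ on $[1,\infty)$. Require also that $\chi=j$ on an interval $I_j\subset[0,1]$ of positive length, for each $j=1,\dots,K-1$.

Let $0<\rho\le1/4$. Let $\mathcal C=-\mathcal C\subset\mathbb R^k$ be a finite set whose points are more than $2\sqrt\rho$ apart, and write $\varrho=\operatorname{dist}(\cdot,\mathcal C)$. We use the even Lipschitz functions
$$\phi_{\rm lin}=\chi\Bigl(2-\frac\varrho\rho\Bigr),\qquad\phi_{\log}=\chi\Bigl(\frac{2\ln\varrho}{\ln\rho}-1\Bigr),$$
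the second only for $k=2$. Both equal $K-1$ where $\varrho\le\rho$ and vanish where $\varrho\ge\sqrt\rho$. Around each center, each takes the value $j$ on a spherical shell of volume at least $c\rho^k$, for $j=1,\dots,K-1$. Their Lebesgue Dirichlet integrals per center are at most $C\rho^{k-2}$ and $C/\ln(1/\rho)$, respectively.

Let $E=\{\sqrt\rho\le\varrho\le\epsilon-\sqrt\rho\}$ and $p=1-1/K$, and suppose that $\gamma_k(E)\ge p$. Draw $\zeta\sim\gamma_k$. If $\zeta\in E$, then with probability $p/\gamma_k(E)$ choose $j$ uniformly from $\{1,\dots,K-1\}$, and draw $\zeta'$ uniformly from the $j$th shell around a nearest center. In all other cases put $\zeta'=\zeta$. This pair satisfies the hypotheses of Proposition 2, and the moved mass has Lebesgue density at most $C\rho^{-k}$.

**Lower bound for fixed $\epsilon$.** The case $k=1$ is trivial. For $k\ge2$, fix $\mathcal C$ with $\gamma_k\{\varrho\le\epsilon/2\}>p$. Take $\rho=(B/d)^{1/k}$ for a large constant $B$. Then $\gamma_k(E)\ge p$ for large $d$. Use $\phi_{\log}$ if $k=2$ and $\phi_{\rm lin}$ if $k\ge3$. The Gaussian density is bounded above and below near $\mathcal C$, so
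$$Q\le C'd/B,\qquad\mathcal E\le C_B/\omega_k(d),$$
with $C'$ independent of $B$. Proposition 2 gives
$$\Gamma_k(d,r,\epsilon)\ge1-\frac1K-\sqrt{\frac{2kC'}{B}}-3\Bigl(\frac{C_B\,r}{\omega_k(d)}\Bigr)^{1/3}.$$
Choose $B$ large and then $c'>0$ small. The right side exceeds $\alpha$ for all $r\le c'\omega_k(d)$.

**Lower bound for $\epsilon=\sqrt{2\beta\ln d}$.** Fix $t$ with $\gamma_k\{|z|\le t-1\}\ge p$, and take $\mathcal C=\{\pm(\epsilon-t)e_1\}$. For large $d$, the set $E$ contains $\{|z|\le t-1\}$. The Gaussian density within distance $1$ of $\mathcal C$ is $d^{-\beta+o(1)}$.

Fix $0<\kappa<1-\beta$. Use $\phi_{\rm lin}$, with $\rho=1/4$ if $k=1$ and $\rho=d^{-(1-\beta-\kappa)/k}$ otherwise. Then
$$Q\le d^{1-\kappa+o(1)},\qquad\mathcal E\le d^{-\beta-(1-\beta-\kappa)\max\{0,\,1-2/k\}+o(1)}.$$
By Proposition 2, the gap tends to $1-1/K$ whenever $r\mathcal E\to0$. Letting $\kappa\downarrow0$ completes the proof. ∎

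**Why sampling alone fails.** Apply the fixed-budget construction with $k=1$, $\phi_{\rm lin}$ and $\rho=B/d$. By Appendix A.2, a uniformly random coordinate axis forces risk at least $1-1/K-O(B^{-1/2})$, which is nearly optimal. Against the span of any $r$ axes, however, the classifier can omit those $r$ terms from $\Psi$. Its error is at most $r\,\gamma_1\{\phi\ne0\}=O(Br/d)$.

### A.4 Proof of Theorem 2

Fix $t>0$ and put $\epsilon=\sqrt{2\ln r}-t$. Write $G_r(t)=\sup_d\Gamma_1(d,r,\epsilon)$ and $G(t)=\min\{1-1/K,\,2\Phi(-t)\}$.

*Upper bound.* Fix $0<\kappa<t$ and take $a=\sqrt{2\ln r}-\kappa$ in Proposition 1. Since $\omega_1=1$ and $\Lambda/r\to0$,
$$\limsup_{r\to\infty}G_r(t)\le2\Phi(\kappa-t)+C\eta.$$
Let $\kappa,\eta\downarrow0$ and use $G_r\le1-1/K$. This gives $\limsup_rG_r(t)\le G(t)$.

*Lower bound.* Fix $\kappa>0$ and set
$$a=\sqrt{2\ln r}+\kappa,\qquad\phi(z)=\chi\Bigl(\frac{|z|-a}{\kappa}\Bigr),\qquad E=\{t+2\kappa\le|z|\le a\}.$$
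Then $\phi=0$ on $E$, and $r\mathcal E\le C\kappa^{-1}re^{-a^2/2}\to0$.

Let $p=\min\{1-1/K,\gamma_1(E)\}$ and draw $\zeta\sim\gamma_1$. If $\zeta\in E$, then with probability $p/\gamma_1(E)$ choose $j$ uniformly from $\{1,\dots,K-1\}$, and draw $\zeta'$ uniformly from $\operatorname{sign}(\zeta)(a+\kappa I_j)$. Otherwise put $\zeta'=\zeta$. The displacement is at most $(a+\kappa)-(t+2\kappa)=\epsilon$. The density bound $Q$ is finite and does not depend on $d$. Letting $d\to\infty$ in Proposition 2 gives $G_r(t)\ge p-3(r\mathcal E)^{1/3}$. Hence $\liminf_rG_r(t)\ge G(t+2\kappa)$, and we let $\kappa\downarrow0$.

*Uniformity.* We have shown that $G_r(t)\to G(t)$ for every $t>0$. On its whole domain $t<\sqrt{2\ln r}$, the function $G_r$ is nonincreasing and takes values in $[0,1-1/K]$. The function $G$ is continuous, equals $1-1/K$ on $(-\infty,t_0]$ for some $t_0>0$, and tends to $0$ at infinity. Comparing the two functions on a finite grid of positive values of $t$ therefore gives uniform convergence. ∎
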